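# Charge-Balanced Inputs in Discrete-Time Linear Systems: A Short Proof of the Controllability and Stabilizability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe electrical stimulation of neural tissue requires the delivered charge to cancel over every cycle. For a discrete-time linear system, this means that the inputs sum to zero over consecutive blocks of $h\ge2$ steps. Ruan et al. (2026) characterized controllability under this constraint, assuming that $h$ exceeds the index of the zero eigenvalue of the state matrix. This article gives a short proof of their theorem that uses only the textbook controllability tests, one telescoping sum, and Lagrange interpolation. The sum converts an obstruction to controllability directly into eigenvectors of the state matrix, so no eigenspace decomposition is needed. For every $h\ge2$, the same argument proves their stabilizability criterion and shows that the index assumption can be dropped if one rank condition is added.

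## 1 Introduction

Electrical stimulation is used to treat disorders such as Parkinson's disease and epilepsy. To protect the tissue and the electrodes, the current is applied in cycles that carry no net charge (Merrill et al., 2005). This removes some of the freedom in the input, and a controllable system may lose controllability as a result.

Ruan et al. (2026) determined when this happens for a discrete-time linear system $(A,B)$ whose cycle length $h$ exceeds the index of the eigenvalue $0$ of $A$. There are two causes. One is an eigenvalue at $1$. The other is a full set of $h$th roots of a nonzero number, all of them eigenvalues, whose modes share an input direction. This article addresses the question: *can both causes be read off from a single computation?*

**Related Work.** Qin et al. (2025) introduced the problem and lifted the system to the cycle boundaries. They observed that a row $y$ annihilates the lifted input matrix exactly when $yB=yAB=\dots=yA^{h-1}B$, and they settled the case in which $A^h$ has simple spectrum. The general criterion is Theorem 7 of Ruan et al. (2026), and theirs is the only proof of it that we know. It rests on seven lemmas. Generalized eigenspaces are used to split each eigenvector of $A^h$ with nonzero eigenvalue $\mu$ into eigenvectors of $A$. If some $h$th root of $\mu$ is missing from the spectrum, a Vandermonde rank argument applies. If none is missing, a Vandermonde matrix is inverted explicitly. Loss of controllability through merging eigenvalues is also familiar from sampled-data systems (Kalman et al., 1963; Hagiwara, 1995).

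We keep the lifting and the eigenvector test from the first two papers. Our necessity argument uses the same linear combination of eigenvectors as Ruan et al., without computing its coefficients or showing that they are nonzero. The new part is the sufficiency argument. Its tool is classical: dividing an annihilating polynomial by a linear factor produces an eigenvector, as in Krylov's method (Householder, 1964).

**Contribution.** The contributions are threefold:

(i) We reprove the controllability criterion under its original assumption on $h$ (Theorem 1). One identity replaces the eigenspace decomposition and both Vandermonde arguments in the sufficiency proof. Incomplete sets of roots never have to be considered.

(ii) We extend the criterion to every $h\ge2$ by adding one rank condition (Corollary 1).

(iii) We obtain the stabilizability criterion of Ruan et al., for every $h\ge2$, from the same identity (Theorem 2).

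Section 2 sets up the problem and recalls the classical tests. Section 3 treats controllability, Section 4 treats stabilizability, and Section 5 concludes. No result of the two papers on charge balance is used without proof.

**Notation:** $\sigma(A)$ is the spectrum of $A$, and $I$ is the identity matrix. The letters $y$, $v$ and $c$ denote complex *row* vectors. A left eigenvector of $A$ for $\lambda$ is a row $y\ne0$ with $yA=\lambda y$. A matrix is Schur if all its eigenvalues have modulus less than $1$. The index $\nu_0$ is the least $k\ge0$ with $\ker A^k=\ker A^{k+1}$; this equality then holds for all $k\ge\nu_0$.

## 2 Problem formulation

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and consider

$$x_{k+1}=Ax_k+Bu_k,\qquad k=0,1,2,\dots\tag{1}$$

**Assumption 1 (Charge balance).** A cycle length $h\ge2$ is fixed, and the real inputs obey

$$u_{ph}+u_{ph+1}+\dots+u_{ph+h-1}=0,\qquad p=0,1,2,\dots\tag{2}$$

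A real pair $(F,G)$ is *controllable* if the unconstrained system $x_{p+1}=Fx_p+Gw_p$ can be driven from any state to any state in a finite, positive number of steps. It is *stabilizable* if $F+GK$ is Schur for some real $K$. We use the following classical tests (Kalman et al., 1963; Hautus, 1969, 1970; see also Sontag, 1998).

- **Kalman test.** $(F,G)$ is controllable if and only if no $y\neq0$ satisfies $yF^kG=0$ for all $k\ge0$.
- **Popov–Belevitch–Hautus (PBH) test.** $(F,G)$ is controllable if and only if no left eigenvector $y$ of $F$ satisfies $yG=0$. It is stabilizable if and only if no such $y$ has an eigenvalue of modulus at least $1$.

## 3 Controllability with charge-balanced inputs

The definitions of charge-balanced controllability, spectral cycles and modal input spaces below are those of Ruan et al. (2026).

**Definition 1 (Charge-balanced controllability).** System (1) is *$h$-CBC* if, given any $x_0,x_f\in\mathbb R^n$, some input obeying (2) achieves $x_{bh}=x_f$ for some integer $b\ge1$.

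Under (2), the first $h-1$ inputs of a cycle are free and the last is minus their sum. Stack the free inputs of cycle $p$ into $w_p$. Then

$$x_{(p+1)h}=A^hx_{ph}+Gw_p,\qquad G:=\big[\,A^{h-1}B-B\ \ \cdots\ \ AB-B\,\big].\tag{3}$$

We call a row $y\ne0$ a *witness*, with data $\mu\in\mathbb C$ and $c\in\mathbb C^{1\times m}$, if

$$yA^h=\mu y,\qquad yB=yAB=\dots=yA^{h-1}B=c.\tag{4}$$

The next lemma is the PBH test applied to (3); see Appendix A.

**Lemma 1 (Witness test).** *System (1) is $h$-CBC if and only if it has no witness.*

**Definition 2 (Complete spectral $h$-cycle).** A *complete spectral $h$-cycle* is the set of all $h$ roots of $z^h=\mu$, for some complex $\mu\ne0$.

**Definition 3 (Modal input space).** For $\lambda\in\sigma(A)$, put $\mathcal B_\lambda:=\{yB:\ yA=\lambda y\}$.

**Theorem 1 (Controllability; Ruan et al., 2026).** *Suppose that $h\ge2$ and $h\ge\nu_0+1$. System (1) is $h$-CBC exactly when the following three conditions hold:*

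*(i) $(A,B)$ is controllable;*

*(ii) $1\notin\sigma(A)$;*

*(iii) $\bigcap_{\lambda\in\Lambda}\mathcal B_\lambda=\{0\}$ for every complete spectral $h$-cycle $\Lambda\subseteq\sigma(A)$.*

Each condition excludes one kind of witness. Condition (i) excludes $c=0$. Once $c\neq0$, the assumption on $h$ excludes $\mu=0$, condition (ii) excludes $\mu=1$, and condition (iii) excludes all other $\mu$.

### 3.1 Intermediate result

The proof needs one identity, which is checked in Appendix A.

**Lemma 2 (Telescoping sum).** *Let $y$ satisfy (4), let $\lambda$ be any complex number with $\lambda^h=\mu$, and set*

$$y_\lambda:=y\,\big(A^{h-1}+\lambda A^{h-2}+\dots+\lambda^{h-1}I\big).$$

*Then*

$$y_\lambda A=\lambda y_\lambda,\qquad y_\lambda B=(1+\lambda+\dots+\lambda^{h-1})\,c.\tag{5}$$

The number $\lambda$ is not assumed to be an eigenvalue of $A$. Identity (5) shows that it is one whenever $y_\lambda B\neq0$.

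### 3.2 Proof of Theorem 1

*Sufficiency.* Assume (i)–(iii), and suppose that $y$ is a witness with data $\mu,c$. By (4), every $yA^kB$ with $k\geq0$ is a multiple of $c$. Hence $c\ne0$, by (i) and the Kalman test. In particular, $yA^{h-1}\ne0$. Since $h-1\ge\nu_0$, the matrices $A^{h-1}$ and $A^h$ have equal rank, and therefore the same left null space. Thus $yA^h\neq0$, that is, $\mu\ne0$.

If $\mu=1$, take $\lambda=1$ in (5). Then $y_1A=y_1$ and $y_1B=hc\ne0$, so $1\in\sigma(A)$. This contradicts (ii).

If $\mu\ne1$, then every root $\lambda$ of $z^h=\mu$ differs from $1$, and (5) gives

$$y_\lambda A=\lambda y_\lambda,\qquad y_\lambda B=\frac{\mu-1}{\lambda-1}\,c\ne0 .$$

So all $h$ roots are eigenvalues of $A$, and $c$ lies in each $\mathcal B_\lambda$. This contradicts (iii). Hence there is no witness, and Lemma 1 shows that (1) is $h$-CBC.

*Necessity.* Let (1) be $h$-CBC. Condition (i) holds because balanced inputs are in particular inputs. Condition (ii) holds because a left eigenvector of $A$ for the eigenvalue $1$ would be a witness with $\mu=1$.

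Suppose that (iii) fails for the set $\Lambda$ of roots of $z^h=\mu$. Then there are $c\ne0$ and rows $v_\lambda$, $\lambda\in\Lambda$, with $v_\lambda A=\lambda v_\lambda$ and $v_\lambda B=c$. Lagrange interpolation at the $h$ distinct points of $\Lambda$ gives numbers $\gamma_\lambda$ such that $f(1)=\sum_{\lambda\in\Lambda}\gamma_\lambda f(\lambda)$ for every polynomial $f$ of degree less than $h$. The row $y:=\sum_{\lambda\in\Lambda}\gamma_\lambda v_\lambda$ satisfies $yA^h=\mu y$ and

$$yA^jB=\Big(\sum_{\lambda\in\Lambda}\gamma_\lambda\lambda^j\Big)c=c,\qquad j=0,\dots,h-1.$$

It is nonzero because $yB=c\ne0$. So $y$ is a witness, which contradicts Lemma 1. $\square$

### 3.3 Arbitrary cycle lengths

The assumption $h\ge\nu_0+1$ was used only to exclude $\mu=0$. Treating that value separately gives the following extension, proved in Appendix A.

**Corollary 1 (Any cycle length).** *For any $h\ge2$, system (1) is $h$-CBC exactly when conditions (i)–(iii) of Theorem 1 hold together with*

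*(iv) $\operatorname{rank}\big[\,B\ \ AB\ \ \cdots\ \ A^{h-2}B\ \ A^h\,\big]=n$.*

**Example 1.** Let $n=h$, and let $A$ be the shift defined on the standard basis by $Ae_i=e_{i+1}$ for $i<h$ and $Ae_h=0$. Then $\sigma(A)=\{0\}$ and $\nu_0=h$. For $B=e_1$, conditions (i)–(iii) hold, but the rank in (iv) is $h-1$, so the system is not $h$-CBC. The assumption in Theorem 1 therefore cannot be weakened to $h\ge\nu_0$. For $B=I$, all four conditions hold, so the system is $h$-CBC although Theorem 1 does not apply.

## 4 Stabilizability with charge-balanced inputs

The same argument applies to stabilizability, where only witnesses with $|\mu|\ge1$ matter.

**Definition 4 (Charge-balanced stabilizability).** System (1) is *$h$-CBS* if, from every $x_0\in\mathbb R^n$, some input obeying (2) achieves $x_k\to0$.

**Theorem 2 (Stabilizability; Ruan et al., 2026, Theorem 15).** *For any $h\ge2$, system (1) is $h$-CBS exactly when the following three conditions hold:*

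*(i) $(A,B)$ is stabilizable;*

*(ii) $1\notin\sigma(A)$;*

*(iii) $\bigcap_{\lambda\in\Lambda}\mathcal B_\lambda=\{0\}$ for every complete spectral $h$-cycle $\Lambda\subseteq\sigma(A)$ whose points have modulus at least $1$.*

Appendix B contains the proof. No assumption on $\nu_0$ is needed, because $|\mu|\ge1$ already excludes $\mu=0$.

## 5 Conclusion

We gave a short proof of the controllability criterion of Ruan et al. (2026) for charge-balanced inputs with cycle length $h\geq\max\{2,\nu_0+1\}$. The eigenvalue $1$ and the complete spectral cycles both come from identity (5), in the cases $\mu=1$ and $\mu\notin\{0,1\}$ respectively. For every $h\ge2$, this identity also gives the stabilizability criterion and, with one added rank condition, a complete controllability criterion.

## Appendix A. Proofs in Section 3

**Proof of Lemma 1:** Since $w_p$ is free in (3), Definition 1 says precisely that $(A^h,G)$ is controllable. The equation $yG=0$ says that $yA^jB=yB$ for $j=1,\dots,h-1$. So the witnesses are exactly the left eigenvectors $y$ of $A^h$ with $yG=0$, and the PBH test gives the claim. $\square$

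**Proof of Lemma 2:** The sum telescopes:

$$y_\lambda(A-\lambda I)=y(A^h-\lambda^hI)=(\mu-\lambda^h)y=0.$$

By (4), we also have $y_\lambda B=\sum_{i=0}^{h-1}\lambda^i\,yA^{h-1-i}B=\sum_{i=0}^{h-1}\lambda^ic$. $\square$

**Proof of Corollary 1:** In Section 3.2, the necessity part does not use $h\ge\nu_0+1$, and the sufficiency part uses it only to show that $\mu\ne0$. Hence, for any $h\ge2$, system (1) is $h$-CBC if and only if (i)–(iii) hold and no witness has $\mu=0$.

Under (ii), the map $y\mapsto v:=y(A-I)$ is a linear bijection on rows. Moreover, $vA^h=yA^h(A-I)$ vanishes if and only if $yA^h$ does, and

$$vA^jB=yA^{j+1}B-yA^jB,\qquad j=0,\dots,h-2.$$

So $y$ is a witness with $\mu=0$ if and only if $v$ is a nonzero row annihilating the matrix in (iv). Such a row exists if and only if (iv) fails. $\square$

## Appendix B. Proofs in Section 4

**Proof of Theorem 2:** We first show that (1) is $h$-CBS if and only if no witness has $|\mu|\ge1$. This reduction is the standard one, also used by Ruan et al. (2026).

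If $y$ is such a witness, then (3) gives $yx_{ph}=\mu^p\,yx_0$ for all $p$ and every balanced input. For a real $x_0$ with $yx_0\ne0$, the state therefore cannot tend to $0$. If there is no such witness, the PBH test gives a real $K$ with $A^h+GK$ Schur. The feedback $w_p=Kx_{ph}$ yields $x_{ph}\to0$. For each $i=0,\dots,h-1$, the state $x_{ph+i}$ is then a fixed linear function of $x_{ph}$, so $x_k\to0$.

*Sufficiency.* Assume (i)–(iii), and suppose that $y$ is a witness with $|\mu|\ge1$. By (i), choose $L$ with $A+BL$ Schur. If $c=0$, induction on $j$ gives $y(A+BL)^j=yA^j$ for $j=0,\dots,h$. Then $\mu$ is an eigenvalue of the Schur matrix $(A+BL)^h$, which is impossible. So $c\ne0$.

Now apply Lemma 2 as in Section 3.2. If $\mu=1$, then $y_1B=hc\ne0$, so $1\in\sigma(A)$, contrary to (ii). Otherwise, every root $\lambda$ of $z^h=\mu$ is an eigenvalue of $A$ with $c\in\mathcal B_\lambda$. These roots have modulus $|\mu|^{1/h}\ge1$, contrary to (iii).

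*Necessity.* If (i) fails, the PBH test gives $y\ne0$ with $yA=\lambda y$, $yB=0$ and $|\lambda|\ge1$. This is a witness with $\mu=\lambda^h$ and $c=0$. If (ii) or (iii) fails, the necessity part of Section 3.2 constructs a witness with $\mu=1$, or with $\mu=\lambda^h$ for $\lambda\in\Lambda$, respectively. In each case $|\mu|\ge1$, so (1) is not $h$-CBS. $\square$
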